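# One-Bit Private Sketches for Partial and Approximate Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $M$ people holds $k$ private bits, trusts nobody with them, and publishes one $\epsilon$-private message. Mishra and Sandler showed that short messages, called sketches, suffice to estimate the frequency of a conjunction with an error that does not depend on $k$. Their guarantee requires the conjunction to fix all $k$ bits and to be matched exactly.

We extend the guarantee to queries that leave $s$ bits free and tolerate $t$ mismatches. The free positions may be chosen after publication. Given public randomness, our sketch is a single bit. For $\epsilon\le1$, when tuned to $(s,t)$, its worst-case root-mean-square error per query is within a factor 14 of the best non-interactive scheme with messages of any length. We also evaluate this error. Put $N=M\tanh^2(\epsilon/2)$ and assume $N>1$. For $t=0$, $s\ge1$ and every $k$, the error is at most
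$$\exp\Big(-\frac1\pi\int_0^{\pi/2}(\ln N-s\,\theta\cot\theta)_+\,d\theta\Big),$$
and this is tight within a factor $O(s^2)$ once $k\ge Cs^6$. For such $k$, and $1\ll\ln(1/\alpha)\ll s$, the value of $N$ needed for error $\alpha$ is $\exp((\pi+o(1))\sqrt{s\ln(1/\alpha)})$. For $s=0$, fixed $t$, large $N$ and $k\ge C\ln^4N$, the optimal error is $\Theta_t((\ln N)^t/\sqrt N)$.

## 1 Introduction

A person who hands sensitive data to a collector loses control of it. One remedy is for each person to randomize their own data before anyone sees it, in a way that still lets an analyst recover population statistics. The person then speaks only once, and usually before the analyst has decided what to ask. It therefore matters how many different questions one message can answer.

Warner's randomized response [22] flips each bit separately. It works well for questions about a few bits and poorly for long conjunctions. Mishra and Sandler [15] overcame this by sketching a set of $k$ attributes as a whole. From $M$ sketches of $O(\log\log M)$ bits, they estimate the fraction of users holding any given value with error $O(\sqrt{\log(1/\delta)/M})$ and confidence $1-\delta$, at a fixed privacy level. The error is independent of $k$.

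Their theorem applies only to conjunctions that mention every sketched attribute. If the analyst wishes to ignore $s$ attributes, the direct remedy is to add the estimates of all $2^s$ completions, which multiplies the error by about $2^{s/2}$. Sketching all smaller sets in advance divides the privacy budget among them. If the analyst wishes to tolerate $t$ mismatches, adding up exact matches costs a factor of order $k^{t/2}$, so the dependence on $k$ returns. This paper finds the true cost of both kinds of flexibility.

**Our Contributions** We study queries of *type* $(s,t)$: ignoring $s$ given attributes, what fraction of users disagree with a given pattern in at most $t$ places? The theorem of [15] concerns type $(0,0)$. As in [15], the schemes are non-interactive and the error is measured per query. Let $N=M\tanh^2(\epsilon/2)$, which is about $M\epsilon^2/4$ for small $\epsilon$. Throughout, $C$ denotes a sufficiently large absolute constant.

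The upper bounds below hold for every $k$ and $\epsilon$. The lower bounds assume $\epsilon\le1$ and apply to arbitrary messages and estimators.

1. *One bit is optimal.* For each type, a one-bit sketch has root-mean-square error within a factor 14 of the optimum, for all $k$ and $M$ (Theorem 4.3). A single bit also serves all types together, if $N$ is divided by $3(s+1)^2(t+1)^2$ for type $(s,t)$. That bit retains the guarantee of [15].

2. *Free attributes.* For type $(s,0)$ and $k\ge Cs^6$, we determine the optimal error within a factor $O(s^2)$ for every $N>1$ (Theorem 4.9). If $\ln(1/\alpha)\le s/2$, then $N=\exp(\pi\sqrt{s\ln(1/\alpha)})$ suffices for error $\alpha$, whereas adding completions needs order $2^s/\alpha^2$. The constant $\pi$ is optimal when $k\ge Cs^6$ and $1\ll\ln(1/\alpha)\ll s$.

3. *Mismatches.* For type $(0,t)$, $N\ge e^{\pi t}$ and $k\ge C\ln^4N$, we determine the optimal error within a factor $O(t^2\ln N)$ (Theorem 4.12). For fixed $t\ge1$, as $N$ and $k/\ln^4N$ tend to infinity, it is
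$$\frac{(\frac2\pi\ln N)^t}{t!\,\sqrt N}$$
up to a factor $(1+o(1))\cosh(\epsilon/2)$.

4. *Both together.* Let $L=\ln(1/\alpha)$ and $\alpha\le(t+2)^{-C}$. The least $N$ that gives error $\alpha$ for all $k$ satisfies $\ln N=\Theta(t+L+\sqrt{s(t+L)})$ (Theorem 4.13).

**Related Work** Later work falls into three groups.

The first group improves the estimation of exact matches. One-bit messages with the optimal order of error for $\epsilon\le1$ are known [4, 2], and recent work studies exact constants [17]. We claim nothing new for type $(0,0)$.

The second group treats richer queries. Cormode, Kulkarni and Srivastava [8] release marginals by having each user report one noisy parity. Our sketch has the same form, with a different choice of parities. The closest work is by Edmonds, Nikolov and Ullman [10]. They bound the number of users needed for any family of linear queries, from both sides, by an approximate factorization norm. Their error is the maximum over queries, and their bounds have logarithmic gaps in the accuracy and the number of queries. For conjunctions of $n$ literals at small constant error they prove a lower bound $(k/n)^{\Omega(\sqrt n)}$, while the method of [21] gives $k^{O(\sqrt n)}$. Our scheme is an approximate factorization mechanism in their sense, and we follow them in building hard distributions from a dual solution.

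Communication protocols bound this norm [14]. At constant error, the disjointness protocol of [1] thereby gives $2^{O(\sqrt k)}$ users for arbitrary conjunctions, and the protocol of [13] gives $t^{O(t)}$ users for a query with $t\ge2$ mismatches. These arguments leave the constant in the exponent unspecified. Cheung, Hatami, Zhao and Zilberstein [7] show that the $\alpha$-approximate spectral norm of a ball of radius one is $O(\log(1/\alpha))$, and that this order is optimal. That gives the order of our upper bound for type $(0,1)$. We know of no earlier determination of the error exponents in items 2 and 3.

The third group supplies our method. In population recovery [16, 18, 9], a linear program balances bias against variance, and its dual is evaluated by complex analysis. We follow this plan, especially as presented by Polyanskiy, Suresh and Wu [18], but meet different extremal problems. To solve them we superpose equilibrium potentials [6] and discretize them into zeros, both standard ideas in potential theory [20]. Fisher information bounds for locally private messages appear in [3].

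## 2 Preliminaries

User $i\in[M]$ holds $\mathbf d_i\in\{0,1\}^k$, the part of their profile that is being sketched. A *scheme* first draws a public random string $Z$, independent of the data. Each user then publishes a sketch $Y_i$ drawn from a distribution $Q_i(\cdot\mid\mathbf d_i,Z)$, independently of the other users. The analyst answers queries from $Z$ and the sketches. As in [15], the analysis treats $Z$ as truly random, and in practice it can be generated by a pseudorandom function.

**Definition 1** *A scheme is $\epsilon$-private if $Q_i(E\mid\mathbf d,Z)\le e^\epsilon Q_i(E\mid\mathbf d',Z)$ for all $i$, $Z$, $\mathbf d$, $\mathbf d'$ and events $E$.*

This is the definition of [11, 15], now called local differential privacy, with $e^\epsilon$ in place of $1+\epsilon$. We write $\kappa=\tanh(\epsilon/2)$ and $N=\kappa^2M$.

**Conjunctive queries** Let $n=k-s$ and $0\le t<n$. A query of type $(s,t)$ consists of a set $J\subseteq[k]$ of size $n$ and a pattern $\mathbf v\in\{0,1\}^k$. Its answer is the fraction of users whose data differ from $\mathbf v$ in at most $t$ positions of $J$.

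The *error* of a scheme is its largest root-mean-square error over all databases and all queries of the given type. Let $R$ be the infimum of the error over all $\epsilon$-private schemes.

**A linear program** For $T\subseteq[k]$ let $\chi_T(\mathbf d)=(-1)^{\sum_{j\in T}d_j}$. For $0\le m,w\le n$, let $K_m(w)$ be the average of $\chi_T(\mathbf e)$ over the $m$-subsets $T$ of $[n]$, where $\mathbf e\in\{0,1\}^n$ has weight $w$. This is the normalized Krawtchouk polynomial. Put
$$H_m=\sqrt{\binom km\Big/\binom nm}\ \ge1 .$$
A random $m$-subset of $[k]$ lies in $J$ with probability $H_m^{-2}$.

For $c=(c_0,\dots,c_n)\in\mathbb R^{n+1}$ define
$$\operatorname{bias}(c)=\max_w\Big|\mathbf 1[w\le t]-\sum_{m=0}^nc_mK_m(w)\Big|,\qquad \Gamma(c)=\sum_{m=1}^nH_m|c_m|,$$
$$\Delta=\Delta(N)=\min_c\ \Big\{\operatorname{bias}(c)+\Gamma(c)/\sqrt N\Big\}.\tag{1}$$
This is a linear program with $O(k)$ variables and constraints.

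For $a\in\mathbb R^{n+1}$ write $A_m=\sum_wa_wK_m(w)$ and $D(a)=\sum_{w\le t}a_w$. Call $a$ *feasible* if
$$\|a\|_1\le1,\qquad A_0=0,\qquad |A_m|\le H_m/\sqrt N\quad(1\le m\le n).$$

**Lemma 2.1 (Duality)** *$\Delta$ is the maximum of $D(a)$ over feasible $a$.*

**Proof.** We have $\operatorname{bias}(c)=\max_{\|a\|_1\le1}\big(D(a)-\sum_mc_mA_m\big)$. Exchange the minimum and the maximum by linear programming duality. The infimum over $c$ of $\Gamma(c)/\sqrt N-\sum_mc_mA_m$ is $0$ if $a$ is feasible and $-\infty$ otherwise. ∎

Clearly $\Delta$ is nonincreasing in $N$. A vector with opposite entries at positions $t$ and $t+1$ shows that
$$\Delta\ge\tfrac12\min(1,N^{-1/2}).\tag{2}$$

## 3 Sketches

**Intuition** Suppose a public set $T$ contains each attribute independently with probability $u$, and the user reports a noisy copy of $\chi_T(\mathbf d)$. The report is useful for the query $(J,\mathbf v)$ when $T\subseteq J$, which has probability $(1-u)^s$. In that case $\chi_T(\mathbf d)\chi_T(\mathbf v)$ has mean $(1-2u)^w$, where $w$ is the number of mismatches on $J$.

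The choice $u=1/2$ gives exactly the indicator of $w=0$, but only a $2^{-s}$ fraction of the reports is useful. A small $u$ keeps many more reports but blurs the indicator. Signed combinations of different densities sharpen it again, and can also approximate the indicator of $w\le t$. Program (1) finds the best combination.

**The Sketching Algorithm**

> **Algorithm 1** SKETCH
>
> **Input:** A public distribution $\mu$ on $\{0,\dots,k\}$, and the data $\mathbf d_i$.
>
> 1. Using public coins, independently for each user, draw $m\sim\mu$ and a uniform $m$-subset $T_i\subseteq[k]$.
> 2. Using a private coin, publish $Y_i=\chi_{T_i}(\mathbf d_i)$ with probability $e^\epsilon/(1+e^\epsilon)$, and its negative otherwise.

**Analysis of the algorithm**

**Lemma 3.1 (Privacy)** *Algorithm 1 is $\epsilon$-private for every value of the public coins.*

**Proof.** Each output has probability $e^\epsilon/(1+e^\epsilon)$ or $1/(1+e^\epsilon)$. ∎

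**Lemma 3.2 (Correctness)** *Suppose $\mathbf d_i$ and $\mathbf v$ differ in $w$ positions of $J$. Given $|T_i|=m\le n$, the variable $\mathbf 1[T_i\subseteq J]\,\chi_{T_i}(\mathbf v)\,Y_i$ has mean $\kappa K_m(w)/H_m^2$ and second moment $1/H_m^2$.*

**Proof.** The event $T_i\subseteq J$ has probability $H_m^{-2}$. Given this event, $T_i$ is a uniform $m$-subset of $J$. Finally, $\mathbb E[Y_i\mid T_i]=\kappa\chi_{T_i}(\mathbf d_i)$. ∎

## 4 Utility

> **Algorithm 2** QUERY
>
> **Input:** The pairs $(T_i,Y_i)$, a query $(J,\mathbf v)$, and coefficients $c$.
>
> 1. For each user, let $m=|T_i|$. If $1\le m\le n$ and $T_i\subseteq J$, set $X_i=\dfrac{c_mH_m^2}{\kappa\mu_m}\chi_{T_i}(\mathbf v)Y_i$. Otherwise set $X_i=0$.
> 2. Report $c_0+\frac1M\sum_iX_i$.

**Lemma 4.1 (Accuracy of Algorithm 2)** *Let $\lambda>0$ and suppose $\Gamma(c)\mu_m\ge\lambda H_m|c_m|$ for $1\le m\le n$. Then the error is at most $\operatorname{bias}(c)+\Gamma(c)/\sqrt{\lambda N}$. If the $X_i$ are clipped as in the proof, then with probability at least $1-\delta$ the answer is off by at most*
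$$\operatorname{bias}(c)+3\Gamma(c)\sqrt{\ln(2/\delta)/(\lambda N)}.$$

**Proof.** By Lemma 3.2, $c_0+\mathbb EX_i=\sum_mc_mK_m(w_i)$, where $w_i$ counts the mismatches of user $i$. This is within $\operatorname{bias}(c)$ of $\mathbf 1[w_i\le t]$. Also
$$\mathbb EX_i^2=\kappa^{-2}\sum_{m\ge1,\ c_m\ne0}\frac{c_m^2H_m^2}{\mu_m}\le\tau^2,\qquad\text{where }\tau=\frac{\Gamma(c)}{\kappa\sqrt\lambda}.$$
Independence gives the first claim.

For the second, put $h=\ln(2/\delta)$ and clip at $\pm\tau\sqrt{M/h}$. Since $(|x|-y)_+\le x^2/(4y)$, clipping moves each mean by at most $\frac14\tau\sqrt{h/M}$. By Bernstein's tail bound, the clipped average is within $(\sqrt2+\frac43)\tau\sqrt{h/M}$ of its mean, except with probability $2e^{-h}$. The constants sum to less than 3. ∎

We next turn dual vectors into lower bounds. We use the van Trees inequality [12] with the prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$. It says that in a regular model whose Fisher information is everywhere at most $\mathcal I$, every estimator of $\theta$ has Bayes mean squared error at least $1/(\pi^2+\mathcal I)$.

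**Lemma 4.2 (Lower bound for arbitrary sketches)** *Let $\epsilon>0$. Suppose $\eta=\|a\|_1<1$, $A_0=0$, and $|A_m|\le\lambda H_m/\sqrt N$ for all $m$. Then*
$$R+\frac1{2\sqrt M}\ \ge\ \frac{|D(a)|}{\sqrt{\pi^2+\lambda^2\cosh^2(\epsilon/2)/(1-\eta)}}.$$

**Proof.** Fix a scheme. Draw $J$ and $\mathbf v$ uniformly at random. Let $\nu_w$ be the uniform distribution on strings that differ from $\mathbf v$ in exactly $w$ positions of $J$. For $\theta\in[-1,1]$, draw the users' data independently from
$$P_\theta=(1-\eta)\,\mathrm{Unif}(\{0,1\}^k)+\sum_w(|a_w|+\theta a_w)\,\nu_w .$$
This is a probability distribution because $\sum_wa_w=A_0=0$. The probability under $P_\theta$ of satisfying the query is affine in $\theta$, with slope $D(a)$.

Fix $Z$ and a user. Let $\bar Q$ be the law of the user's sketch when the data are uniform. Let $q_y(\mathbf d)$ be the density at $y$ of $Q_i(\cdot\mid\mathbf d,Z)$ with respect to $\bar Q$. For almost every $y$, the function $q_y$ has mean 1 on the cube and takes values in an interval $[x,e^\epsilon x]$. Its Fourier coefficients therefore satisfy
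$$\sum_{T\ne\emptyset}\hat q_y(T)^2=\operatorname{Var}q_y\le(e^\epsilon x-1)(1-x)\le\sinh^2(\epsilon/2).$$

Under $P_\theta$ the sketch has density $\int q_y\,dP_\theta$. This is affine in $\theta$ and lies in $[1-\eta,e^\epsilon]$, so the model is regular. Since $\int\chi_T\,d\nu_w=\mathbf 1[T\subseteq J]\chi_T(\mathbf v)K_{|T|}(w)$, the derivative of the density in $\theta$ is
$$\dot q(y)=\sum_{\emptyset\ne T\subseteq J}\hat q_y(T)\,\chi_T(\mathbf v)\,A_{|T|}.$$
Averaging over $\mathbf v$ removes the cross terms of $\dot q(y)^2$. A fixed $T$ lies in the random set $J$ with probability $H_{|T|}^{-2}$. Hence
$$\mathbb E_{J,\mathbf v}\,\dot q(y)^2=\sum_{1\le|T|\le n}\hat q_y(T)^2\frac{A_{|T|}^2}{H_{|T|}^2}\le\frac{\lambda^2\sinh^2(\epsilon/2)}N .$$
The Fisher information of this sketch is at most $(1-\eta)^{-1}\int\dot q^2\,d\bar Q$. The sum of these bounds over the users has expectation at most $\lambda^2\cosh^2(\epsilon/2)/(1-\eta)$.

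Apply the van Trees inequality for each $(Z,J,\mathbf v)$, and then Jensen's inequality. Every estimator of the population probability has Bayes root-mean-square error at least the right side of the lemma. The true answer on the sampled database differs from that probability by at most $1/(2\sqrt M)$ in root mean square. The triangle inequality completes the proof. ∎

**Theorem 4.3 (Optimality of one bit)** *For all $k,s,t,M$ and $\epsilon$, Algorithms 1 and 2 achieve error at most $\Delta$. If $\epsilon\le1$, then $\Delta/14\le R\le\Delta$.*

**Proof.** For the upper bound, take an optimal $c$ and let $\mu_m$ be proportional to $H_m|c_m|$ for $m\ge1$. (If $\Gamma(c)=0$, any $\mu$ works.) Apply Lemma 4.1 with $\lambda=1$.

For the lower bound, we first show that $R\ge1/(2\sqrt M\cosh(\epsilon/2))$. Fix a query, a string that satisfies it and a string that does not. Let each user hold one of the two by a fair coin. Given $Z$ and the sketches, these choices remain independent. By privacy, each has posterior variance at least $e^\epsilon/(1+e^\epsilon)^2=1/(4\cosh^2(\epsilon/2))$. The bound follows.

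Now apply Lemma 4.2 to half of an optimal feasible vector, so that $\eta\le\frac12$ and $\lambda=\frac12$. We get
$$\big(1+\cosh\tfrac12\big)R\ \ge\ \frac{\Delta/2}{\sqrt{\pi^2+\frac12\cosh^2\frac12}},$$
which gives $R\ge\Delta/14$. ∎

**Corollary 4.4 (One sketch for all types)** *For each $k,M,\epsilon$ there is one distribution $\mu$ such that, for every type $(s,t)$, the error is at most $\Delta\big(N/(3(s+1)^2(t+1)^2)\big)$.*

**Proof.** The weights $\lambda_{s,t}=1/(3(s+1)^2(t+1)^2)$ sum to less than 1. For each type, solve (1) at $\lambda_{s,t}N$ and form the corresponding distribution. Mix these distributions with weights $\lambda_{s,t}$, put the remaining mass at 0, and apply Lemma 4.1. ∎

### 4.1 Computable queries

It remains to evaluate $\Delta$. In view of (2) we assume $N>1$, and we put $\Lambda=\frac12\ln N$. For a power series $F$, let $\|F\|$ be the sum of the absolute values of its coefficients.

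We use the extended maximum principle [19, Section 3.6] on a half-disc and on a slit half-plane. It says that a subharmonic function that is bounded above, and has limit superior at most 0 at all but finitely many boundary points, is at most 0 throughout.

**Lemma 4.5 (From vectors to functions)** *Let $a$ be feasible, $F(z)=\sum_wa_wz^w$, and $G(x)=F\big(\frac{1-x}{1+x}\big)$. Then $|F|\le1$ on the closed unit disc, $|G|\le1$ on the closed right half-plane, and*
$$|G(x)|\le e^{-\Lambda}(1+x)^{s/2}\qquad\text{for all real }x\ge0 .$$

**Proof.** The first two claims follow from $\|a\|_1\le1$. Let $u=x/(1+x)$, so that $G(x)=F(1-2u)$. If $m\sim\mathrm{Bin}(n,u)$, then $\mathbb EK_m(w)=(1-2u)^w$. Therefore $|G(x)|=|\mathbb EA_m|\le e^{-\Lambda}(\mathbb EH_m^2)^{1/2}$. Finally,
$$\mathbb EH_m^2=\sum_{m\le n}\binom kmu^m(1-u)^{n-m}\le(1-u)^{-s}=(1+x)^s.\qquad∎$$

For type $(0,0)$, taking $x=1$ gives $\Delta\le N^{-1/2}$. By Lemma 4.1, the sketch of Corollary 4.4 thus answers full conjunctions with error $O(\sqrt{\ln(2/\delta)/N})$ at confidence $1-\delta$. This is the guarantee of [15].

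**Lemma 4.6 (From functions to vectors)** *Let $F=\sum_wf_wz^w$ have real coefficients and $\|F\|<\infty$. There is a vector $a$ with $\|a\|_1\le\|F\|$ and $A_m=F(1-2m/n)$ for $0\le m\le n$. For every integer $W>t$ with $\gamma=W\sqrt{2/n}\le1$, it satisfies*
$$\Big|D(a)-\sum_{w\le t}f_w\Big|\le\sum_{w>t}|f_w|\gamma^{w-t}+\gamma^{W-t}\|F\|.\tag{3}$$

**Proof.** Start at the origin of $\{0,1\}^n$ and repeatedly flip a uniformly random coordinate. Let $\xi_w$ be the weight after $w$ steps, and put $a_j=\sum_wf_w\Pr[\xi_w=j]$. Each step multiplies the mean of a parity of size $m$ by $1-2m/n$. So $\mathbb EK_m(\xi_w)=(1-2m/n)^w$, and the first claims follow.

We have $D(a)=\sum_wf_w\Pr[\xi_w\le t]$, and the probability is 1 for $w\le t$. For $w>t$, let $h=\min(w,W)$ and $j=\lceil(h-t)/2\rceil$. If $\xi_w\le t$, then each of the last $h$ steps starts at weight at most $t+h\le2W$, and at least $j$ of them lower the weight. A step from such a weight lowers it with conditional probability at most $2W/n$. A union bound gives
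$$\Pr[\xi_w\le t]\le W^j(2W/n)^j\le\gamma^{h-t},$$
which implies (3). ∎

**Partial conjunctions** Let $s\ge1$ and define
$$I_s(N)=\frac1\pi\int_0^{\pi/2}(\ln N-s\,\theta\cot\theta)_+\,d\theta .$$
The function $\theta\cot\theta$ decreases from 1 to 0 on this interval, and its integral is $\frac\pi2\ln2$. Hence
$$e^{-I_s(N)}=2^{s/2}/\sqrt N\qquad\text{for }N\ge e^s.\tag{4}$$

Let $V(x)=\frac s2\ln(1+x)$ and $g(x,y)=\ln\big|\frac{x+y}{x-y}\big|$. The next two lemmas supply the upper and lower bounds. They are proved in Appendices A and B.

**Lemma 4.7 (The potential)** *Let $1<N\le e^s$. There are $\beta\in(0,1]$ and a bounded continuous function $U$ on $\{\operatorname{Re}x\ge0,\ x\ne0\}$ with the following properties.*

1. *$U$ vanishes on the imaginary axis and is harmonic in the open half-plane outside $(0,\beta]$.*
2. *$U(x)\ge\Lambda-V(x)$ for all $x>0$, with equality on $(0,\beta]$.*
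3. *$U(1)=I_s(N)$.*
4. *$U(x)=\int g(x,y)\,d\sigma(y)$ for $x>0$, where $\sigma$ is a measure of infinite mass on $(0,\beta)$ with a positive density at most $s/(2\pi y)$.*

**Lemma 4.8 (A witness for free attributes)** *Let $N'=21(s+1)^2N$, $I=I_s(N')$, and $I_*=I_s(\min(N',e^s))$, so that $I_*\le\min(I,s/2)$. There is a Blaschke product $\Pi$ with real coefficients such that $F_0(z)=(1-z)^2\Pi(z)$ has the following properties.*

1. *$F_0(0)\ge e^{-I_*}$.*
2. *$|F_0'|\le4+8I_*$ in the unit disc, and $\|F_0\|\le11(1+I_*)$.*
3. *$|F_0(z)|\le4eF_0(0)$ for $|z|\le(s+1)^{-2}$.*
4. *If $k\ge3s^2$, then $e^{I_*-I}|F_0(1-2m/n)|\le4H_m/\sqrt N$ for $0\le m\le n$.*

**Theorem 4.9 (Error with $s$ free attributes)** *Let $t=0$, $s\ge1$ and $N>1$.*

*(a) For every $k>s$, we have $\Delta\le e^{-I_s(N)}$.*

*(b) If $k\ge Cs^6$ and $I=I_s(21(s+1)^2N)$, then $\Delta\ge\dfrac{e^{-I}}{22(1+\min(I,s))}$.*

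*In particular, if $\epsilon\le1$ and $k\ge Cs^6$, then $e^{-I_s(N)}/(Cs^2)\le R\le e^{-I_s(N)}$.*

**Proof.** (a) Take an optimal feasible vector and its function $G$ from Lemma 4.5. Then $\Delta=G(1)$. For $N\ge e^s$, use that lemma at $x=1$ together with (4).

For $N<e^s$, the function $\ln|G|+U$ is subharmonic and bounded above in the half-plane slit along $(0,\beta]$. It is at most 0 on the imaginary axis and on the slit, by Lemmas 4.5 and 4.7. The maximum principle gives $|G(1)|\le e^{-U(1)}=e^{-I_s(N)}$.

(b) Put
$$F=\frac{e^{I_*-I}}{11(1+I_*)}\,F_0=\sum_wf_wz^w.\tag{5}$$
Since $F(1)=0$, properties 2 and 4 show that Lemma 4.6 yields a feasible vector. Take $W=s+1$ and $r=(s+1)^{-2}$. For large $C$ we have $\gamma\le r/100$.

Property 3 and Cauchy's estimate give $|f_w|\le4ef_0r^{-w}$. So the first term in (3) is at most $4ef_0/99\le f_0/4$. By properties 1 and 2, the second term is at most
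$$400^{-(s+1)}\cdot11(1+s/2)e^{s/2}f_0\le f_0/4 .$$
Thus $\Delta\ge f_0/2\ge e^{-I}/(22(1+I_*))$.

The last assertion follows from Theorem 4.3 and the inequality $I_s(\lambda N)\le I_s(N)+\frac12\ln\lambda$ for $\lambda\ge1$. ∎

By (4), under the same conditions on $\epsilon$ and $k$, adding up completions is optimal within a factor $O(s^2)$ when $N\ge e^s$. If $\ln N\le(1-\eta)s$ for a fixed $\eta>0$, our bound is smaller than $2^{s/2}/\sqrt N$ by a factor exponential in $s$.

**Corollary 4.10 (Number of users)** *Let $t=0$ and $L=\ln(1/\alpha)$. If $0<L\le s/2$, then $\ln N\ge\pi\sqrt{sL}$ suffices for error $\alpha$, for every $k$. Conversely, let $\epsilon\le1$, $k\ge Cs^6$, $L\to\infty$ and $L=o(s)$. Then error $\alpha$ requires $\ln N\ge(\pi-o(1))\sqrt{sL}$.*

**Proof.** We have $\theta\cot\theta\le\frac\pi2(\frac\pi2-\theta)$, and the ratio of the two sides tends to 1 as $\theta\to\pi/2$. Integrating gives
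$$I_s(N)\ge\frac{(\ln N)^2}{\pi^2s}\qquad\text{for }\ln N\le\pi^2s/4,$$
with asymptotic equality when $\ln N=o(s)$. Theorem 4.9(a) and monotonicity give sufficiency.

If $R\le\alpha$, Theorems 4.3 and 4.9(b) force $I_s(N')\ge(1-o(1))L$, where $N'=21(s+1)^2N$. Either $\ln N'\ge\pi\sqrt{sL}$, or $\ln N'=o(s)$ and the asymptotic equality applies. In both cases $\ln N'\ge(\pi-o(1))\sqrt{sL}$. Finally, $\ln(N'/N)=o(\sqrt{sL})$. ∎

**Approximate conjunctions** Now let $s=0$, so that $H_m=1$. For a parameter $\Omega$, define $b_w$ and $S_j$ by
$$(1+y^2)e^{\Omega\arctan y}=\sum_wb_wy^w,\qquad S_j=\sum_{w\le j}\mathrm i^wb_w .$$
Each $b_w$ is a polynomial in $\Omega$ with leading term $\Omega^w/w!$. The following lemma is proved in Appendix C.

**Lemma 4.11 (A witness for mismatches)** *Let $1\le t\le\Omega/2$ and $\sqrt k\ge120\,\Omega^2$. Then*
$$b_t\ge\frac1{4et}\exp\Big(\int_0^t\operatorname{arccosh}\frac{\Omega}{2w}\,dw\Big).$$
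*There is a vector $a$ with $A_0=0$, $|A_m|\le1$ for all $m$, $\|a\|_1\le3\Omega e^{\pi\Omega/4}$, and*
$$D(a)\ge\max(|S_t|,|S_{t-1}|)-30\,\Omega^2b_t/\sqrt k\ \ge\ b_t/4 .$$

**Theorem 4.12 (Error with $t$ mismatches)** *Let $s=0$, $\ell=(\ln N)/\pi$ and $1\le t\le\ell$. Put*
$$E=\int_t^\ell\operatorname{arccosh}(\ell/w)\,dw=\ell\arccos(t/\ell)-t\operatorname{arccosh}(\ell/t).$$

*(a) For every $k>t$, we have $\Delta\le(t+1)e^{-E}$.*

*(b) If $k\ge C\ell^4$, then $\Delta\ge e^{-E}/(261\,t\ell)$.*

*(c) Fix $t$ and $\epsilon>0$, and let $M\to\infty$ with $k/\ell^4\to\infty$. Then*
$$\frac{1-o(1)}{\cosh(\epsilon/2)}\cdot\frac{(2\ell)^t}{t!\sqrt N}\ \le\ R\ \le\ \Delta\ \le\ (1+o(1))\frac{(2\ell)^t}{t!\sqrt N}.$$
*The upper bound in (c) holds uniformly over all $k>t$.*

**Proof.** Let $\Omega=2\ell$, so that $\pi\Omega/4=\Lambda$. Let $F$ come from an optimal feasible vector. By Lemma 4.5, $|F|\le e^{-\Lambda}$ on $[-1,1]$. The harmonic function $\operatorname{Im}\operatorname{artanh}z$ equals 0 on $(-1,1)$ and $\pm\pi/4$ on the two open semicircles. The maximum principle in each half-disc gives
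$$\ln|F(z)|\le-\Lambda+\Omega\,|\operatorname{Im}\operatorname{artanh}z|\le-\Lambda+\Omega\arctan|z| .\tag{6}$$
The last step uses $\tan(2\operatorname{Im}\operatorname{artanh}z)=2\operatorname{Im}z/(1-|z|^2)$.

(a) Take $r=\exp(-\operatorname{arccosh}(\ell/t))$. Then $2r/(1+r^2)=t/\ell$, so $\Omega\arctan r=\ell\arcsin(t/\ell)$. Cauchy's estimate on $|z|=r$ gives
$$\Delta\le(t+1)\,r^{-t}\,e^{-\Lambda+\ell\arcsin(t/\ell)}=(t+1)e^{-E}.$$

(b) The vector of Lemma 4.11, divided by $3\Omega\sqrt N$, is feasible. So $\Delta\ge b_t/(24\ell\sqrt N)$. Since $\int_0^\ell\operatorname{arccosh}(\ell/w)\,dw=\Lambda$, that lemma gives $b_t\ge\sqrt Ne^{-E}/(4et)$. Finally, $96e<261$.

(c) For the upper bound, consider $\Phi(\zeta)=\sqrt N\,F(\zeta/\Omega)$ along any sequence of pairs $(N,k)$ with $N\to\infty$. By (6) and Montel's theorem these functions form a normal family. Every limit is entire and bounded by $e^{|\operatorname{Im}\zeta|}$. Bernstein's inequality [5, Chapter 11] says that all derivatives of such a function at 0 have modulus at most 1. Hence $|a_w|\le(1+o(1))\Omega^w/(w!\sqrt N)$ for each $w\le t$. The bound for $w=t$ dominates the sum.

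For the lower bound, choose $\Omega$ instead so that $e^{\pi\Omega/4}=\sqrt N/\ell^3$. Then $\Omega=(2-o(1))\ell$, and both $b_t$ and $|S_t|$ equal $(1+o(1))(2\ell)^t/t!$. Multiply the vector of Lemma 4.11 by $\ell/\sqrt N$. It then satisfies Lemma 4.2 with $\lambda=\ell\to\infty$ and $\eta\le3\Omega/\ell^2\to0$. This gives the claim, because the term $1/(2\sqrt M)\le1/\sqrt N$ is negligible for $t\ge1$. ∎

The theorem locates a transition at $N=e^{\pi t}$. By part (b) at $\ell=t$ and monotonicity,
$$\Delta\ge\frac1{261\,t^2}\qquad\text{whenever }N\le e^{\pi t}\text{ and }k\ge Ct^4.\tag{7}$$
By part (a), $\Delta$ is exponentially small in $t$ once $N\ge e^{(1+\eta)\pi t}$ for a fixed $\eta>0$.

**Combining the two** With both kinds of flexibility, we determine the exponent up to a constant factor.

**Theorem 4.13 (Free attributes and mismatches together)** *Let $s,t\ge1$, $0<\alpha\le\frac12$, $L=\ln(1/\alpha)$, and $X=t+L+\sqrt{s(t+L)}$.*

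*(a) If $\ln N\ge CX$, then $\Delta\le\alpha$ for every $k>s+t$.*

*(b) If $\epsilon\le1$, $\alpha\le(t+2)^{-C}$, and $R\le\alpha$ for all large $k$, then $\ln N\ge X/6$.*

**Proof.** (a) Let $b=\min(1,\Lambda/s)$. For an optimal feasible vector, Lemma 4.5 gives $\ln|G|\le-\Lambda/2$ on $(0,b]$. Let $\omega_b(x)=\frac2\pi\operatorname{Re}\arcsin(b/x)$, whose properties are recalled in Appendix A. The maximum principle gives $\ln|G|\le-\frac\Lambda2\omega_b$.

For $|z|=\frac12$, the number $\xi=b\frac{1+z}{1-z}$ has $\operatorname{Re}\xi\ge b/3$ and $|\xi|\le3$. Therefore
$$\operatorname{Re}\arcsin\xi\ge\frac{|\xi+1|-|\xi-1|}2\ge\frac{\operatorname{Re}\xi}{1+|\xi|}\ge\frac b{12}.$$
Cauchy's estimate now gives $\Delta\le2^{t+1}\exp\big(-\min(\Lambda,\Lambda^2/s)/(12\pi)\big)$, which proves (a).

(b) By Theorem 4.3, $\Delta\le14\alpha$ for all large $k$. Taking $C$ large, we may assume $L\ge400$. Inequality (2) gives $\ln N\ge L$. Since $H_m\ge1$, a vector that is feasible for type $(0,t)$ on $n$ attributes is feasible here. So (7) gives $\ln N\ge t$. It remains to prove $\ln N\ge\frac14\sqrt{s(t+L)}$, and for this we may assume $s\ge t+L$.

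Use the notation of Lemma 4.8. Since $\ln(N'/N)\le5\sqrt s\le\frac14\sqrt{s(t+L)}$, it suffices to show that $\ln N'\ge\frac12\sqrt{s(t+L)}$. This is clear if $N'\ge e^s$, so suppose $N'<e^s$. Then $I=I_*$.

Let $F$ be as in (5). For $0\le j\le t$, each of $\pm z^jF$ yields a feasible vector through Lemma 4.6, and the error in (3) tends to 0 as $k\to\infty$. Hence $|f_0+\dots+f_w|\le14\alpha$ for all $w\le t$, and so $|f_w|\le28\alpha$ for these $w$. The case $w=0$ gives $e^{-I}/(11(1+I))\le14\alpha$, so $I\ge L/4$.

Suppose that $4+8I\le t$. Since $|\Pi|=1$ almost everywhere on the unit circle, the squared coefficients of $F_0$ sum to 6. Those with index above $t$ contribute at most $t^{-2}\sup|F_0'|^2\le1$. So some $w\le t$ has $|f_w|\ge1/(11(t+1)^{3/2})$. For large $C$ this exceeds $28\alpha$, a contradiction.

Thus $t+L\le4+12I\le16I$. From $\theta\cot\theta\ge\frac2\pi(\frac\pi2-\theta)$ we get $I\le(\ln N')^2/(4s)$. The two inequalities give $\ln N'\ge\frac12\sqrt{s(t+L)}$. ∎

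## 5 Conclusions and open problems

An error bound that is independent of the number of attributes does not require full conjunctions or exact matches. One private bit per user supports both relaxations, and for $\epsilon\le1$ longer non-interactive sketches improve the error by at most a constant factor.

Several cases remain open. When both $s$ and $t$ are positive, we know the exponent only up to a constant factor. When $s$ is comparable to $k$, Theorem 4.3 still applies, but we have not evaluated the program sharply. Our lower bounds do not cover interactive protocols, and we do not claim that one bit is optimal for large $\epsilon$. It would also be useful to find the corresponding exponents for non-binary attributes.

## References

[1] S. Aaronson and A. Ambainis. Quantum search of spatial regions. *Theory of Computing*, 2005.

[2] J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. In *ICML*, 2019.

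[3] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 2020.

[4] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[5] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[6] V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 1999.

[7] T.-M. Cheung, H. Hatami, R. Zhao, and I. Zilberstein. Boolean functions with small approximate spectral norm. arXiv:2409.10634, 2024.

[8] G. Cormode, T. Kulkarni, and D. Srivastava. Marginal release under local differential privacy. In *SIGMOD*, 2018.

[9] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.

[10] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

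[11] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] W. Huang, Y. Shi, S. Zhang, and Y. Zhu. The communication complexity of the Hamming distance problem. *Information Processing Letters*, 2006.

[14] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

[15] N. Mishra and M. Sandler. Privacy via pseudorandom sketches. In *PODS*, 2006.

[16] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[17] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

[18] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

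[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[21] J. Thaler, J. Ullman, and S. Vadhan. Faster algorithms for privately releasing marginals. In *ICALP*, 2012.

[22] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

## A Proof of Lemma 4.7

For $b>0$ let $\omega_b(x)=\frac2\pi\operatorname{Re}\arcsin(b/x)$. Recall that
$$\operatorname{Re}\arcsin\xi=\arcsin\frac{|\xi+1|-|\xi-1|}2 .$$
So $\omega_b$ is continuous with values in $[0,1]$ on the closed right half-plane minus the origin. It equals 0 on the imaginary axis and 1 on $(0,b]$, and it is harmonic in the rest of the open half-plane. For real $x>0$ it equals $\frac2\pi\arcsin\min(1,b/x)$.

For $b\ge0$ define
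$$\Psi(b)=\frac s2\int_0^{\pi/2}\frac{b\,d\theta}{1+b\sin\theta}.$$
Differentiation gives $0<\Psi'\le\pi s/4$. Evaluating the integral gives $\Psi(\cos\theta)=\frac s2\theta\cot\theta$, and in particular $\Psi(1)=s/2$. Since $0<\Lambda\le s/2$, there is $\beta\in(0,1]$ with $\Psi(\beta)=\Lambda$. Put
$$U(x)=\int_0^\beta\omega_b(x)\,d\Psi(b).$$
Boundedness, continuity and property 1 are inherited from the functions $\omega_b$.

*Property 2.* For $x>0$, integrate by parts and substitute $b=x\sin\phi$ to get
$$\frac2\pi\int_0^x\arccos(b/x)\,d\Psi(b)=\frac s\pi\int_0^{\pi/2}\!\!\int_0^{\pi/2}\frac{x\sin\phi}{1+x\sin\phi\sin\theta}\,d\theta\,d\phi .$$
For $x<1$, expand in powers of $x$ and use Wallis's identity
$$\int_0^{\pi/2}\sin^j\phi\,d\phi\int_0^{\pi/2}\sin^{j-1}\theta\,d\theta=\frac\pi{2j}.$$
The result is $\frac s2\sum_{j\ge1}(-1)^{j-1}x^j/j=V(x)$. The double integral and $V$ are both analytic on $(0,\infty)$, so they agree for every $x>0$. Property 2 follows, because
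$$\Lambda-U(x)=\frac2\pi\int_0^{\min(x,\beta)}\arccos(b/x)\,d\Psi(b).$$

*Property 3.* Integration by parts and the substitution $b=\cos\theta$ give
$$U(1)=\frac2\pi\int_0^\beta\frac{\Lambda-\Psi(b)}{\sqrt{1-b^2}}\,db=I_s(N).$$

*Property 4.* For $|\xi|<1$ we have
$$\int_0^{\pi/2}\ln\frac{1+\xi\sin\theta}{1-\xi\sin\theta}\,\frac{d\theta}{\sin\theta}=\pi\arcsin\xi ,$$
since both sides vanish at 0 and have derivative $\pi/\sqrt{1-\xi^2}$. The identity extends analytically to the upper half-plane. Take real parts and let $\xi$ tend vertically to $b/x$. The logarithmic singularity is integrable, so dominated convergence applies. With $y=b\sin\theta$ we obtain
$$\omega_b(x)=\frac2{\pi^2}\int_0^bg(x,y)\frac{b\,dy}{y\sqrt{b^2-y^2}} .$$
By Tonelli's theorem, $U$ has the required form, with density
$$\frac2{\pi^2y}\int_y^\beta\frac{b\,\Psi'(b)}{\sqrt{b^2-y^2}}\,db\le\frac{s\sqrt{\beta^2-y^2}}{2\pi y}\le\frac s{2\pi y}.$$
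The density is at least $2(\Lambda-\Psi(y))/(\pi^2y)$. It is therefore positive and has infinite integral. ∎

## B Proof of Lemma 4.8

Let $\Lambda'=\frac12\ln N'$ and $\Lambda_*=\min(\Lambda',s/2)$. By (4), $I-I_*=\Lambda'-\Lambda_*$. Apply Lemma 4.7 with $e^{2\Lambda_*}$ in place of $N$, so that $U(1)=I_*$.

Choose $\beta=y_0>y_1>\cdots$ so that each interval $[y_j,y_{j-1}]$ has $\sigma$-mass 1. Then $y_j\to0$. Put
$$\rho_j=\frac{1-y_j}{1+y_j},\qquad\Pi(z)=\prod_{j\ge1}\frac{\rho_j-z}{1-\rho_jz}.$$

*Property 1.* The function $g(1,\cdot)$ increases on $(0,1)$. Hence
$$\sum_j\ln(1/\rho_j)=\sum_jg(1,y_j)\le U(1)=I_* .$$
So the product converges and $\Pi(0)\ge e^{-I_*}$. We also get $\sum_j(1-\rho_j^2)\le2I_*$.

*Property 2.* In the unit disc, $|1-\rho_jz|\ge|1-z|/2$. Therefore
$$|\Pi'(z)|\le\sum_j\frac{1-\rho_j^2}{|1-\rho_jz|^2}\le\frac{8I_*}{|1-z|^2},$$
which gives $|F_0'|\le4+8I_*$. By Cauchy–Schwarz and Parseval's identity,
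$$\|F_0\|\le1+\frac\pi{\sqrt6}\sup|F_0'|\le11(1+I_*).$$

*Property 3.* The density bound gives $\ln(1/y_1)\ge2\pi/s$. So every $\rho_j$ is at least $\tanh(\pi/s)\ge1/(s+1)$. For $|z|\le r$,
$$\Big|\frac{\rho_j-z}{1-\rho_jz}\Big|\le\frac{\rho_j+r}{1+\rho_jr}\le\rho_j\exp\Big(\frac{r(1-\rho_j^2)}{\rho_j}\Big).$$
With $r=(s+1)^{-2}$ and $2I_*\le s$, the product is at most $e\,\Pi(0)$. Also $|1-z|^2\le4$.

*Property 4.* For $x>0$ we have $-\ln\big|\Pi(\frac{1-x}{1+x})\big|=\sum_jg(x,y_j)$. Let $i\ge1$ be the least index with $y_i<x$. The function $g(x,\cdot)$ increases up to $x$ and decreases afterwards. So its $\sigma$-integral over $[y_j,y_{j-1}]$ is at most $g(x,y_j)$ for $j<i$, and at most $g(x,y_{j-1})$ for $j>i$. These bounds use each zero once and leave only the interval with $j=i$.

In the variable $\xi=\ln(y/x)$ we have $g=\ln\coth(|\xi|/2)\le\ln(1+2/|\xi|)$, and $\sigma$ has density at most $s/(2\pi)$. The remaining interval has mass 1, so it contributes at most
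$$\frac s\pi\int_0^{\pi/s}\ln(1+2/\xi)\,d\xi\le1+\ln(1+2s/\pi)\le1+\ln(s+1).$$
Consequently
$$\Big|\Pi\Big(\frac{1-x}{1+x}\Big)\Big|\le e(s+1)e^{-U(x)}\le e(s+1)e^{-\Lambda_*}(1+x)^{s/2}.$$

Let $u=m/n$ and $\bar u=\min(u,1-1/e)$. The case $m=0$ is trivial, since $F_0(1)=0$. For $m\ge1$ we claim that
$$|\Pi(1-2u)|\le e(s+1)e^{-\Lambda_*}(1-\bar u)^{-s/2}.$$
If $u=\bar u$, this is the previous bound with $x=u/(1-u)$. Otherwise the right side exceeds 1, because $\Lambda_*\le s/2$.

Next, $1-m/k\le1-\bar un/k\le(1-\bar u)(1+es/k)$. For $k\ge3s^2$ this gives
$$H_m^2=\prod_{j=0}^{s-1}\frac{k-j}{k-m-j}\ge(1-m/k)^{-s}\ge e^{-1}(1-\bar u)^{-s}.$$
Combining the last two displays and using $e^3<21$,
$$e^{I_*-I}|\Pi(1-2u)|\le\frac{e^{3/2}(s+1)H_m}{\sqrt{N'}}\le\frac{H_m}{\sqrt N}.$$
Property 4 follows from $(1-z)^2\le4$ on $[-1,1]$. ∎

## C Proof of Lemma 4.11

The function $P(y)=(1+y^2)e^{\Omega\arctan y}$ satisfies $(1+y^2)P'=(\Omega+2y)P$. Hence $b_0=1$, $b_1=\Omega$, and
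$$(w+1)b_{w+1}=\Omega b_w-(w-3)b_{w-1}\qquad(w\ge1).\tag{8}$$

*The coefficients.* Let $\psi(w)=\operatorname{arccosh}(\Omega/(2w))$ and $x_w=e^{\psi(w)}$ for $0<w\le t$. Then $x_w\ge1$, $x_w$ decreases in $w$, and $w(x_w+1/x_w)=\Omega$.

We claim that $b_w\ge x_wb_{w-1}>0$ for $1\le w\le t$. This holds for $w=1$. If it holds for some $w<t$, then (8) gives
$$(w+1)\frac{b_{w+1}}{b_w}\ge\Omega-\frac{w+1}{x_w}\ge\Omega-\frac{w+1}{x_{w+1}}=(w+1)x_{w+1}.$$
Thus $b_t\ge b_{t-1}\ge1$ and $\ln b_t\ge\sum_{w=1}^t\psi(w)$. Since $\psi$ decreases and $\ln(\Omega/(2w))\le\psi(w)\le\ln(\Omega/w)$,
$$\int_0^t\psi-\sum_{w=1}^t\psi(w)\le\int_0^1\psi-\psi(t)\le\ln(2et).$$
This proves the bound on $b_t$.

Recurrence (8) also gives $|b_{w+1}|\le\Omega|b_w|+|b_{w-1}|$. So $|b_{t+j}|\le(\Omega+1)^jb_t$ for all $j\ge0$.

*The vector.* Consider
$$F_1(z)=P(\mathrm iz)=(1-z^2)e^{\mathrm i\Omega\operatorname{artanh}z}=\sum_w\mathrm i^wb_wz^w .$$
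It vanishes at 1 and has modulus at most 1 on $[-1,1]$. In the unit disc, $|F_1'|\le(\Omega+2)e^{\pi\Omega/4}$. As in Appendix B, and using $\Omega\ge2$,
$$\|F_1\|\le1+\frac\pi{\sqrt6}(\Omega+2)e^{\pi\Omega/4}\le3\Omega e^{\pi\Omega/4}.$$

The coefficients of $F_1$ up to degree $t$ sum to $S_t$, and those of $zF_1$ sum to $S_{t-1}$. Choose the function whose sum has the larger modulus. Multiply it by a complex number of modulus 1 that makes this sum positive, and take the real part of each coefficient. Call the result $F=\sum_wf_wz^w$. Then $F(1)=0$, $|F|\le1$ on $[-1,1]$, $\|F\|\le\|F_1\|$, and $|f_{t+j}|\le(\Omega+1)^jb_t$. Since $|S_t-S_{t-1}|=b_t$,
$$\sum_{w\le t}f_w=\max(|S_t|,|S_{t-1}|)\ge b_t/2 .$$

Apply Lemma 4.6 with $W=t+\lceil\Omega\rceil+1\le3\Omega$. Then $\gamma\le5\Omega/\sqrt k$ and $(\Omega+1)\gamma\le1/16$. The right side of (3) is at most
$$2(\Omega+1)\gamma\,b_t+3\Omega\gamma\,(\gamma e^{\pi/4})^\Omega\le6\Omega\gamma\,b_t\le30\,\Omega^2b_t/\sqrt k\le b_t/4 .$$
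The resulting vector has all the stated properties. ∎
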